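# Dividing by a Tracked Hessian: The Exact Threshold of ZO-JADE and a Logarithmic Law for Average Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed zeroth-order method ZO-JADE, each agent divides by a running estimate of the average Hessian diagonal. This estimate is not a convex combination of the local curvatures, so it can vanish even when every local cost is strongly convex. We determine when this happens. For local costs with condition number $\kappa$, ZO-JADE is guaranteed to be well defined and semi-globally exponentially convergent if and only if $\kappa\le 1+1/\ell(P)$. Here $\ell(P)$ is the total variation length of the longest curve traced by a row of the powers of the consensus matrix $P$. Our main result is that $\ell(P)=O(\log n)$ for every symmetric consensus matrix on $n$ agents with spectrum bounded away from $-1$, however small its spectral gap. Rings attain this order. Equivalently, the worst-case peak-to-peak gain of dynamic average consensus on such networks is $\Theta(\log n)$. For symmetric Markov chains, this strengthens a maximal inequality of Norris, Peres and Zhai to a bound on the full variation in time.

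## 1 Introduction

Many distributed optimization methods require each agent to follow the network average of signals that change over time. The standard tool is dynamic average consensus, also called average tracking [1], [2]. Newton-type methods apply it to curvature and then invert the result. Newton-Raphson Consensus [3] protects this inversion with a threshold and starts all agents from the same point. ZO-JADE, proposed by Maritan and Schenato [4], tracks a finite-difference Hessian diagonal. It allows arbitrary initial points, adds a consensus step on the iterates, and uses no threshold.

These choices raise a basic question: *on which networks, and for which costs, is the division in ZO-JADE legitimate?* A small step size does not settle it. The consensus step moves the iterates even at step size zero, so the tracked curvatures can change quickly.

The answer depends on how far the tracker of one agent, at one instant, can leave the range of its inputs. Existing analyses of tracking, including recent sharp ones [5], [6], are expressed through the spectral gap. For our quantity, the usual mixing estimate gives order $\log n$ divided by the gap, and an eigenvector expansion gives order $n$. Discrete maximal regularity [7] controls the same input-output map in $\ell_p$ norms, but only for $1<p<\infty$. Entropy was used in [8] to obtain universal total variation estimates for reversible chains.

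The closest result is due to Norris, Peres and Zhai [9, Proposition 1.5]. For a symmetric stochastic $n\times n$ matrix it states that
$$
\sum_j\sup_{k\ge0}\,[P^k]_{ij}\le 2e\max\{1,\log n\}. \tag{1}
$$
However, (1) counts only the highest peak of each sequence $k\mapsto[P^k]_{ij}$, whereas a tracker can accumulate every rise and fall, over arbitrarily many time scales.

We prove that all these variations together are still $O(\log n)$ when the spectrum stays away from $-1$. To our knowledge, this is the first logarithmic bound on the overshoot of average tracking that does not involve the spectral gap. We then show that ZO-JADE itself can generate the worst-case input. This gives its exact admissible condition number on every network, and shows that the convergence theorem of [4] needs an additional hypothesis.

*Notation*: The canonical vectors are $e_i$ and the all-ones vector is $\mathbf 1$. The symbols $\odot$ and $\oslash$ denote entrywise product and division. The norm $\|\cdot\|$ is Euclidean for vectors and stacked variables, and spectral for operators. We write $\|\cdot\|_1$ for the $\ell_1$ norm and its induced operator norm. Logarithms are natural and $\log_+=\max\{\log,0\}$.

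## 2 Problem Formulation

A network of $n\ge2$ agents minimizes $f=\frac1n\sum_i f_i$ over $\mathbb R^d$, and agent $i$ can only evaluate $f_i$. In [4], strong convexity is required of $f$ alone. A denominator then vanishes at the first iteration if an agent and its neighbors have affine costs. We exclude this trivial obstruction.

**Assumption 1** (Local costs): Each $f_i$ has an $L_2$-Lipschitz Hessian and satisfies $mI\preceq\nabla^2f_i\preceq LI$, with $m>0$. We set $\kappa=L/m$.

**Assumption 2** (Network): The matrix $P$ is symmetric and stochastic, with positive diagonal. Its positive off-diagonal entries are the edges of a connected graph.

We will use the two spectral quantities
$$
\sigma=\left\|P-\tfrac1n\mathbf 1\mathbf 1^T\right\|<1,\qquad \eta=\min\{1,\,1+\lambda_{\min}(P)\}>0 .
$$
The gap $1-\sigma$ measures connectivity and can be arbitrarily small. In contrast, $\eta$ is under local control: if every self-weight is at least $1/2$, then $\eta=1$.

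## 3 Zeroth-order Oracles

For a radius $\mu>0$, the estimators of [4] are
$$
\begin{aligned}
[\hat\nabla f(x)]_k&=\frac{f(x+\mu e_k)-f(x-\mu e_k)}{2\mu},\\
[\hat\nabla^2 f(x)]_k&=\frac{f(x+\mu e_k)-2f(x)+f(x-\mu e_k)}{\mu^2}.
\end{aligned}
$$
The second is a weighted average of $\partial_{kk}f$ along a segment. Hence all entries of $\hat\nabla^2f_i$ and $\hat\nabla^2f$ lie in $[m,L]$, for every $\mu$. The next lemma is proved in Appendix B.

**Lemma 1:** *Let $\mu\le\bar\mu:=m^2/(\sqrt d\,LL_2)$. Then $\hat\nabla f$ has a unique zero $\Gamma$. The function $V(x)=f(x)-f(\Gamma)-\nabla f(\Gamma)^T(x-\Gamma)$ satisfies*
$$
\nabla V(x)^T\big(\hat\nabla f(x)\oslash\hat\nabla^2f(x)\big)\ge V(x)/\kappa\qquad\text{for all }x .
$$

**Remark 1:** The function $V$ is a tilted version of the Lyapunov function in [3]. The choice $\|\hat\nabla f\|^2$ made in [4] need not decrease along the Jacobi direction. For the quadratic with Hessian $A=\left(\begin{smallmatrix}1&5\\5&100\end{smallmatrix}\right)$, the symmetric part of $A\operatorname{diag}(A)^{-1}$ is indefinite.

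## 4 Curvature tracking

Stack the local variables as rows of $n\times d$ arrays. ZO-JADE starts from an arbitrary $x(0)$, with $g(0)=h(0)=y(0)=z(0)=0$. For a step size $\epsilon\in(0,1)$, it iterates
$$
\begin{aligned}
h_i(t)&=\hat\nabla^2f_i(x_i(t-1)),\\
g_i(t)&=h_i(t)\odot x_i(t-1)-\hat\nabla f_i(x_i(t-1)),\\
y(t)&=P\,[y(t-1)+g(t)-g(t-1)],\\
z(t)&=P\,[z(t-1)+h(t)-h(t-1)],\\
x(t)&=(1-\epsilon)Px(t-1)+\epsilon\,y(t)\oslash z(t).
\end{aligned}
$$
Unrolling the recursion for the denominator gives
$$
z(t)=Ph(t)+\sum_{k=1}^{t-1}(P^{k+1}-P^k)\,h(t-k). \tag{2}
$$
The first term is an average, but the others have coefficients of both signs. We measure them by
$$
\ell_t=\max_i\ \frac12\sum_{k=1}^{t-1}\big\|(P^{k+1}-P^k)e_i\big\|_1,\qquad \ell(P)=\lim_{t\to\infty}\ell_t .
$$
Thus $\ell(P)$ is the largest total variation length of a curve $Pe_i,P^2e_i,\dots$. It is finite because $\sigma<1$.

**Lemma 2:** *If the entries of $h(1),\dots,h(t)$ range freely over $[a,b]$, the smallest and largest attainable entries of $z(t)$ are*
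$$
a-(b-a)\ell_t\qquad\text{and}\qquad b+(b-a)\ell_t .
$$
*If $\ell(P)>0$, then $\ell_t$ is strictly increasing.*

*Proof.* Each row of $P^{k+1}-P^k$ sums to zero, so its negative entries sum to minus half its $\ell_1$ norm. By (2), $z_i(t)$ is minimized by taking $h_j(t-k)=b$ when $k\ge1$ and $[P^{k+1}-P^k]_{ij}<0$, and all other inputs equal to $a$. The maximum is analogous.

Since $P$ is symmetric, $\ker P^k=\ker P$ for $k\ge1$. For each $i$, the vectors $P^k(P-I)e_i$ are therefore all zero or all nonzero. This proves the last claim. ∎

In particular, the peak-to-peak gain of average tracking is exactly $1+2\ell(P)$.

## 5 Convergence analysis

We first state the main result, which concerns the network alone. Its proof is given in Appendix A.

**Theorem 1** (Logarithmic length): *There is an absolute constant $C$ such that, under Assumption 2,*
$$
\sum_{k\ge0}\big\|(P^{k+1}-P^k)e_i\big\|_1\le\frac{C\log n}{\eta}\qquad\text{for every }i .
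$$
*In particular, $\ell(P)\le C\eta^{-1}\log n$.*

**Remark 2:** Theorem 1 applies to every method built on this tracker. If the tracked vectors are bounded by $G$ in any norm, (2) bounds each agent's tracker by $O(G\eta^{-1}\log n)$ in that norm, at all times. Also, summing the positive increments of each entry gives
$$
\sum_j\sup_{k\ge1}\,[P^k]_{ij}\le1+\ell(P). \tag{3}
$$
Applying Theorem 1 to $P^2$, for which $\eta=1$, therefore recovers (1) up to the constant.

The next theorem shows that $\ell(P)$ decides exactly when ZO-JADE is safe.

**Theorem 2** (Threshold of ZO-JADE): *Let Assumption 2 hold, and fix $d\ge1$ and $0<m\le L$.*

*(i) Suppose $(\kappa-1)\ell(P)\le1$. For all costs satisfying Assumption 1, every denominator is positive, whatever $x(0)$, $\mu$ and $\epsilon$. If $\mu\le\bar\mu$, then for each $r>0$ there are $\epsilon_r,C_r>0$ such that $\|x(0)\|\le r$ and $0<\epsilon\le\epsilon_r$ imply*
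$$
\max_i\|x_i(t)-\Gamma\|^2\le C_r\Big(1-\frac{\epsilon}{4\kappa}\Big)^t .
$$

*(ii) Suppose $(\kappa-1)\ell(P)>1$. There are $C^\infty$ costs satisfying Assumption 1, a nonempty open set of initial points and an $\epsilon_0>0$ for which ZO-JADE divides by zero, for every $\mu\in(0,1]$ and every $\epsilon\in(0,\epsilon_0]$.*

*Proof of (i).* Lemma 2 gives $z(t)\ge m-(L-m)\ell_t>0$ entrywise. The state at any fixed time is therefore well defined and continuous in $(x(0),\epsilon)$, including at $\epsilon=0$. Convergence follows by separation of time scales, as in [3], [4]. We give the argument in full.

Let a bar denote the mean row, and a tilde the deviation from it. Write $(x,y,z)=(x(t),y(t+1),z(t+1))$, and mark the next values by $+$. Set
$$
V=V(\bar x),\qquad \xi=\|\tilde x\|+\|\tilde y\|+\|\tilde z\|,\qquad R=2+\max_{\|x(0)\|\le r}V(\bar x(0)).
$$
Consider the region $V\le R$, $\xi\le m/2$. The constants below are uniform on this region and independent of $\epsilon$ and $t$.

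Tracking preserves means, so $\bar y=\bar g(t+1)$ and $\bar z=\bar h(t+1)$. In particular, $z\ge m/2$ on the region. The estimators are Lipschitz on bounded sets, so every row of $y\oslash z$ equals
$$
\bar x-\hat\nabla f(\bar x)\oslash\hat\nabla^2f(\bar x)+O(\xi).
$$
Since $\hat\nabla f(\bar x)=O(\sqrt V)$, we have $\|x^+-x\|\le2\|\tilde x\|+O(\epsilon\xi+\epsilon\sqrt V)$. Lemma 1 and the recursions now give, for some constant $C_1$,
$$
\begin{aligned}
V^+&\le(1-\epsilon/\kappa)V+O\big(\epsilon\xi\sqrt V+\epsilon^2V+\epsilon^2\xi^2\big),\\
\|\tilde x^+\|&\le\sigma\|\tilde x\|+O(\epsilon\xi),\\
\|\tilde y^+\|+\|\tilde z^+\|&\le\sigma(\|\tilde y\|+\|\tilde z\|)+C_1\|\tilde x\|+O(\epsilon\xi+\epsilon\sqrt V).
\end{aligned}
$$
Put $E=\big(1+\frac{2C_1}{1-\sigma}\big)\|\tilde x\|+\|\tilde y\|+\|\tilde z\|\ge\xi$. Then $E^+\le\frac{1+\sigma}2E+O(\epsilon E+\epsilon\sqrt V)$. By Young's inequality, there are $\gamma,C_2>0$ such that, for small $\epsilon$,
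$$
V^+\le\Big(1-\frac\epsilon{2\kappa}\Big)V+C_2\epsilon E^2,\qquad (E^+)^2\le(1-\gamma)E^2+C_2\epsilon^2V .
$$
Hence $U=V+4RE^2/m^2$ satisfies $U^+\le(1-\frac\epsilon{4\kappa})U$ for small $\epsilon$. The set $\{U\le R\}$ lies inside our region, so it is invariant.

It remains to reach this set. At $\epsilon=0$ we have $x(t)=P^tx(0)$. The mean is constant and the increments of $g$ and $h$ decay geometrically, so $E\to0$ uniformly over $\|x(0)\|\le r$. Thus $U\le R-1$ at some common time $t_0$. By uniform continuity, $U\le R$ at time $t_0$ for all small $\epsilon$. The first $t_0$ steps are absorbed into $C_r$. ∎

*Proof of (ii).* We make the algorithm generate the extremal input of Lemma 2. It suffices to treat $d=1$, since further coordinates can be given quadratic costs of curvature $m$.

Choose $T$ with $(L-m)\ell_T>m$. Let agent $i$ attain $\ell_T$, and put $\Delta=m/\ell_T<L-m$. For each agent $j$, define
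$$
\mathcal K_j=\{1\le k<T:\ [P^{k+1}-P^k]_{ij}<0\}.
$$
If $\mathcal K_j\ne\emptyset$, then $e_j$ has a component along an eigenvalue with $0<|\lambda|<1$. The vectors $P^se_j$, $s\ge0$, are then distinct. Choose $x^\circ\in\mathbb R^n$ outside finitely many hyperplanes and rescale it so that, for each such $j$, the numbers
$$
\chi_{j,s}=[P^sx^\circ]_j,\qquad 0\le s<T,
$$
are at least $6$ apart. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-2,2]$ and supported in $(-3,3)$. Choose costs with
$$
f_j''(x)=m+\Delta\sum_{k\in\mathcal K_j}\varphi(x-\chi_{j,T-k-1}).
$$
Their curvatures lie in $[m,m+\Delta]$, and all higher derivatives are bounded.

For $t<T$, Lemma 2 gives $z(t)\ge m-\Delta\ell_{T-1}>0$. Also, $|g_j(t)|=O(1+|x_j(t-1)|)$ uniformly in $\mu\le1$. By induction,
$$
x(t)=P^tx(0)+O(\epsilon),\qquad t<T,
$$
uniformly over $\mu\le1$ and $\|x(0)-x^\circ\|<1/2$. For small $\epsilon$, each $x_j(s)$ with $s<T$ is thus within distance $1$ of $\chi_{j,s}$. Its three query points lie in an interval on which $f_j''$ is constant.

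Consequently $h_j(T-k)=m+\Delta$ for $k\in\mathcal K_j$, and all other inputs at times $1,\dots,T$ equal $m$. By (2), $z_i(T)=m-\Delta\ell_T=0$. ∎

**Remark 3:** These costs satisfy the assumptions of [4], so Theorem 2 of that paper does not hold as stated. The failure does not rely on exact tuning. If $\Delta$ is slightly increased, the earlier denominators stay positive, while for small $\epsilon$ the value $z_i(T)$ is negative at $x(0)=x^\circ$ and positive at $x(0)=0$. It therefore vanishes somewhere between them. These strict signs survive small uniform perturbations of the $f_j''$.

**Remark 4:** Two safeguards restore convergence for every $\kappa$. The first is a common initial point. In that case $z(t)=P^th(1)\ge m$ at $\epsilon=0$, and the convergence proof of (i) applies for small $\epsilon$.

The second is to add a constant $\vartheta\ge0$ to every curvature estimate, in both $g$ and $h$. This leaves $\Gamma$ unchanged and shifts the inputs to $[m+\vartheta,L+\vartheta]$. The same proofs show that the exact requirement is $\vartheta\ge(L-m)\ell(P)-m$, with $(L+\vartheta)/m$ replacing $\kappa$ in the rate. By Theorem 1, a damping of order $L\eta^{-1}\log n$ always suffices, with no knowledge of the connectivity.

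## 6 Examples and sharpness

Write $\kappa^\star(P)=1+1/\ell(P)$ for the threshold in Theorem 2.

**Two agents.** If the second eigenvalue is $\lambda$, then
$$
\ell(P)=\frac{|\lambda|(1-\lambda)}{2(1-|\lambda|)} .
$$
For $\lambda>0$ this gives $\kappa^\star=1+2/\lambda$. Letting $\lambda\to-1$ shows that the factor $1/\eta$ in Theorem 1 is necessary.

**Rings.** Take the Metropolis-Hastings weights, all equal to $1/3$. Following [9], comparison with the walk on $\mathbb Z$ and the local central limit theorem give $[P^{r^2}]_{i,i+r}\ge c/r$ for $1\le r<n$, with $c>0$ absolute. By (3), $\ell(P)\ge c\log n-1$. The order $\log n$ in Theorem 1 is thus optimal, and
$$
\kappa^\star=1+\Theta(1/\log n).
$$
For fixed $\eta$, no bottleneck can make the overshoot worse than that of a ring by more than a constant factor.

**Bounded degree.** Suppose all nonzero entries of $P$ are at least a fixed $\alpha>0$, as happens for Metropolis-Hastings weights on graphs of bounded degree. We show that $\kappa^\star\to1$ as $n\to\infty$, uniformly over these networks, expanders included.

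The spectrum lies in $[2\alpha-1,1]$. For $v=P^te_i$ and adjacent nodes $p,r$,
$$
(v_p-v_r)^2\le\alpha^{-1}v^T(I-P)v\le\alpha^{-1}\max_{2\alpha-1\le\lambda\le1}\lambda^{2t}(1-\lambda)=:\delta_t^2,
$$
and $\delta_t\to0$. Averaging over a connected set of $N\le n$ nodes containing a maximizer gives $\max_pv_p\le1/N+N\delta_t$.

The support of $P^te_i$ has at most $\alpha^{-t}$ nodes. Take $N=\lceil4\alpha^{-t}\rceil$ and $t'>t$ with $\delta_{t'}\le N^{-2}$. If $n\ge N$, then $P^{t'}e_i$ gives that support mass at most $1/2$. The steps from $t$ to $t'$ therefore add at least $1/2$ to the length. Since $N$ and $t'$ depend only on $t$ and $\alpha$, this can be repeated any prescribed number of times once $n$ is large.

**Directed rings.** Symmetry is essential in Theorem 1. Let $P$ be the average of the identity and a cyclic shift. Testing against the first Fourier vector gives $\|(P^{k+1}-P^k)e_i\|_1\ge\cos^k(\pi/n)\sin(\pi/n)$, so the length is at least of order $n$.

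## 7 Conclusion

The division in ZO-JADE is safe exactly when $\kappa\le1+1/\ell(P)$. On undirected networks with spectrum bounded away from $-1$, the length $\ell(P)$ is at most logarithmic in the number of agents, and this order is attained. The bound controls the overshoot of average tracking in general and gives a damping rule that needs no estimate of the spectral gap. We have not determined the best constant in Theorem 1, nor the smallest length that optimized weights can achieve on sparse graphs.

## Appendix A: Length of the consensus trajectory

This appendix proves Theorem 1. We first bound the $\ell_1$ variation over one time scale by a logarithmic cost. For first-passage probabilities, these costs telescope across scales. A renewal identity then transfers the bound to the powers of $P$. Throughout, $C$ denotes an absolute constant that may change between occurrences.

### A.1 A differentiation formula

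The first lemma adapts the arcsine-series argument for Bernstein-type inequalities; compare [10].

**Lemma 3:** *For integers $T\ge1$ and $j\ge0$, there is a polynomial $\rho_j(\lambda)=\sum_{s=0}^{2T+1}c_{j,s}\lambda^s$ with*
$$
\sum_s|c_{j,s}|\le\frac{10(j+1)}T,\qquad \max_{0\le\lambda\le1}\big|\lambda^T(1-\lambda)-\rho_j(\lambda)\big|\le\frac{5(j+1)}{T}\,4^{-j}.
$$

*Proof.* If $j\ge T$, take $\rho_j=\lambda^T(1-\lambda)$. Otherwise, let $b$ be the largest odd integer with $(2j+1)b\le2T+1$, and put $\beta=1/b$. Since $3b\ge b+2$, we have $\beta\le3(j+1)/T$.

A classical identity and Euler's integral [11, 15.1.15 and 15.3.1] give
$$
\frac{\sin\beta\theta}{\beta\sin\theta}={}_2F_1\Big(\tfrac{1-\beta}2,\tfrac{1+\beta}2;\tfrac32;\sin^2\theta\Big)=\mathbb E\,(1-Z\sin^2\theta)^{-(1-\beta)/2},
$$
where $Z$ has the Beta distribution with parameters $\frac{1+\beta}2$ and $1-\frac\beta2$. This holds for $0<\theta<\pi/2$ and for imaginary $\theta$. Expanding gives $\sin\beta\theta=\sum_k\alpha_k\sin^{2k+1}\theta$ with $\alpha_k\ge0$. Letting $\theta\uparrow\pi/2$,
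$$
\sum_k\alpha_k=\sin(\pi\beta/2)\le5(j+1)/T .
$$
For imaginary arguments, apply the Lagrange remainder to $s\mapsto(1+s)^{-(1-\beta)/2}$ on $s\ge0$. This yields, for every $\theta\ge0$,
$$
\Big|\sinh\beta\theta-\sum_{k<j}(-1)^k\alpha_k\sinh^{2k+1}\theta\Big|\le\alpha_j\sinh^{2j+1}\theta .
$$
Set $\lambda=e^{-2\beta\theta}$ and multiply by $2\lambda^{T+1/2}$. Then $\sinh\beta\theta$ becomes $\lambda^T(1-\lambda)$, and $\sinh^{2k+1}\theta$ becomes
$$
\psi_k(\lambda)=2\lambda^{(2T+1-(2k+1)b)/2}\Big(\frac{1-\lambda^b}2\Big)^{2k+1}.
$$
For $k\le j$, this is a polynomial of degree at most $2T+1$. The absolute values of its coefficients sum to $2$, and $|\psi_k|\le4^{-k}$ on $[0,1]$. Take $\rho_j=\sum_{k<j}(-1)^k\alpha_k\psi_k$. ∎

### A.2 Variation over one time scale

**Lemma 4:** *Let $K$ be symmetric and positive semidefinite, with nonnegative entries and row sums at most $1$. For vectors $v\ge0$ and $w>0$, put*
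$$
D_t=\sum_{p,r}[K^t]_{rp}\,v_p\log_+\frac{v_p}{w_r}.
$$
*Then, for every $T\ge1$,*
$$
\sum_{t=T}^{3T-1}\|K^t(I-K)v\|_1\le C\Big(\|v\|_1+\|w\|_1+\max_{0\le t\le4T}D_t\Big).
$$

*Proof.* For $i\in\mathbb Z$, let $\mathcal V_i=\{p:2^i\le v_p<2^{i+1}\}$, and define $\mathcal W_i$ likewise from $w$. For any matrix $A$, split $Av=\sum_{j\in\mathbb Z}\Pi_j(A)$, where
$$
[\Pi_j(A)]_r=\sum_{p\in\mathcal V_{i+j}}A_{rp}v_p\qquad\text{for }r\in\mathcal W_i .
$$
We have $|\mathcal W_i|\le2^{-i}\|w_{\mathcal W_i}\|_1$ and $\|v_{\mathcal V_{i+j}}\|^2\le2^{i+j+1}\|v_{\mathcal V_{i+j}}\|_1$. Two applications of Cauchy-Schwarz give
$$
\|\Pi_j(A)\|_1\le\|A\|\sum_i|\mathcal W_i|^{1/2}\|v_{\mathcal V_{i+j}}\|\le2^{(j+1)/2}\|A\|\sqrt{\|v\|_1\|w\|_1}. \tag{4}
$$

For $j\le0$, apply (4) to $K^t(I-K)$, whose norm is at most $1/T$. For $j\ge1$, write
$$
K^t(I-K)=K^{t-T}\rho_j(K)+A_{t,j},\qquad \|A_{t,j}\|\le5(j+1)4^{-j}/T,
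$$
and apply (4) to $A_{t,j}$. Summed over $j$ and the $2T$ values of $t$, these contributions are at most $C\sqrt{\|v\|_1\|w\|_1}$.

By linearity of $\Pi_j$ and Lemma 3, the remaining terms are at most
$$
\sum_{j\ge1}\sum_s|c_{j,s}|\sum_{t=T}^{3T-1}\|\Pi_j(K^{t-T+s})\|_1\le\frac{10}T\sum_{t=0}^{4T}\sum_{j\ge1}(j+1)\|\Pi_j(K^t)\|_1 .
$$
A pair $(p,r)$ counted in $\Pi_j$ satisfies $j\le1+\log_2(v_p/w_r)$. Since $K^t$ has nonnegative entries, the inner sum on the right is at most $2\|v\|_1+2D_t$. ∎

### A.3 First-passage probabilities

Let $Q=P^2$, which is irreducible and positive semidefinite. Fix a node $o$. Let $u_t(p)$ be the probability that the chain with transition matrix $Q$, started at $p$, first visits $o$ at time $t$. Thus $u_0=e_o$ and $\sum_{t\ge0}u_t=\mathbf 1$.

Let $K$ be $Q$ with row and column $o$ deleted. It satisfies the hypotheses of Lemma 4, and $\|K\|<1$. For $t\ge1$ we have $u_t(o)=0$, and on the remaining nodes
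$$
u_t=K^{t-1}(I-K)\mathbf 1 .
$$
By symmetry, $\|u_1\|_1=1-Q_{oo}$, so the sequence $\|u_t\|_1$ is nonincreasing from $\|u_0\|_1=1$. Define
$$
M_T=\sum_{t=0}^{T-1}\|u_t\|_1,\qquad B_a=\sum_{T\ge a}\frac{M_T}{T(T+1)}.
$$
Then $M_T$ is nondecreasing, $M_T/T$ is nonincreasing, and
$$
\|u_T\|_1\le\frac{M_T}T,\qquad \frac{M_a}a\le B_a,\qquad \sum_{k\ge0}\frac{M_{2^ka}}{2^ka}\le2B_a. \tag{5}
$$

**Lemma 5:** *For every integer $a\ge1$, $\ \sum_{t\ge2a}\|u_{t+1}-u_t\|_1\le CB_a$.*

*Proof.* All vectors in this proof are indexed by the nodes other than $o$. With $0\log0=0$, define
$$
H(T)=\sum_pu_T(p)\log\big(Tu_T(p)\big).
$$
Since $u_T$ decays geometrically, $H(T)\to0$. The inequalities $\log s\le s$ and $T\lambda^{T-1}(1-\lambda)\le1$ on $[0,1]$ give
$$
H(T)\le T\,\mathbf 1^TK^{2T-2}(I-K)^2\mathbf 1\le\mathbf 1^TK^{T-1}(I-K)\mathbf 1=\|u_T\|_1. \tag{6}
$$

Fix $T$ and write $\omega=M_T/T$. Let $\Phi(s)=s\log(Ts)$ and $S(v)=\sum_p\Phi(v_p)$. The function $\Phi$ is convex, with $\Phi(0)=0$ and $\Phi\ge-1/T$. Put
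$$
F_k=\mathbf 1-K^k\mathbf 1=u_1+\dots+u_k,
$$
so that $\|F_k\|_1\le M_k$. For $v\ge0$ and $0\le k\le7T$, Jensen's inequality gives
$$
S(K^kv)\le\sum_{p,r}[K^k]_{rp}\Phi(v_p)=S(v)-\sum_pF_k(p)\Phi(v_p)\le S(v)+7\omega. \tag{7}
$$

We apply Lemma 4 with
$$
v=u_T,\qquad w=u_{5T}+u_{5T+1}+\frac{F_{2T}}T+\frac{\mathbf 1}{nT}.
$$
Here $\|v\|_1\le\omega$ and $\|w\|_1\le5\omega$. To bound $D_t$, we split a power of $K$ in half and use symmetry. This device goes back to Rota [12]; see [13] for an entropy version. Here it is adapted to a chain that loses mass.

Given $0\le t\le4T$, choose $0\le s\le2T$ with $t+2s\in\{4T,4T+1\}$. Then, entrywise,
$$
Tw\ge K^s(Tu_{T+t+s})+F_s .
$$
The entries of row $r$ of $K^s$, together with $F_s(r)$, sum to one. Concavity of the logarithm therefore gives
$$
\log(Tw_r)\ge\sum_p[K^s]_{rp}\log\big(Tu_{T+t+s}(p)\big).
$$
The right side is finite whenever $u_{T+t}(r)>0$. Multiply by $u_{T+t}(r)$ and sum over these $r$. Symmetry of $K$, followed by (7), yields
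$$
\sum_ru_{T+t}(r)\log(Tw_r)\ge S(u_{T+t+s})\ge S(u_{8T})-7\omega\ge H(8T)-10\omega .
$$
The last step uses $S(u_{8T})=H(8T)-\|u_{8T}\|_1\log8$.

Now use $\log_+\zeta\le\log\zeta+1/\zeta$ with $\zeta=v_p/w_r$, and the last inequality in (7):
$$
\begin{aligned}
D_t&\le\sum_{p,r}[K^t]_{rp}\Phi(v_p)-\sum_ru_{T+t}(r)\log(Tw_r)+\|w\|_1\\
&\le H(T)-H(8T)+22\omega .
\end{aligned}
$$
With $C$ the constant of Lemma 4, we obtain
$$
\sum_{t=2T}^{4T-1}\|u_{t+1}-u_t\|_1\le C\Big(H(T)-H(8T)+28\frac{M_T}T\Big).
$$
Sum over $T=2^ka$, $k\ge0$. The entropy terms telescope to $H(a)+H(2a)+H(4a)$. The claim follows from (5) and (6). ∎

### A.4 Proof of Theorem 1

*Step 1: the matrix $Q$.* Let $q_t=[Q^t]_{oo}$. Since $Q$ is positive semidefinite, $q_t$ decreases from $1$ to $1/n$. Put $\nu_a=q_{a-1}-q_a\ge0$. Decomposing according to the first visit to $o$ gives
$$
Q^te_o=\sum_{s=0}^tq_{t-s}u_s. \tag{8}
$$
Substitute $q_r=\frac1n+\sum_{a>r}\nu_a$, and set $u_s=0$ for $s<0$. For $t\ge1$,
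$$
(Q^t-Q^{t-1})e_o=\frac{u_t}n+\sum_{a\ge1}\nu_a(u_t-u_{t-a}).
$$
For $t<3a$, bound $u_t$ and $u_{t-a}$ separately. For $t\ge3a$, write their difference as a sum of $a$ consecutive increments. Lemma 5 and (5) give
$$
\sum_{t\ge1}\|u_t-u_{t-a}\|_1\le M_{3a}+M_{2a}+a\sum_{s\ge2a}\|u_{s+1}-u_s\|_1\le CaB_a .
$$
Consequently,
$$
\sum_{t\ge1}\|(Q^t-Q^{t-1})e_o\|_1\le1+C\sum_{a\ge1}a\nu_aB_a. \tag{9}
$$

Let $\bar q_T=\frac1T\sum_{t<T}q_t$, which also decreases from $1$ to $1/n$. Summation by parts gives
$$
\sum_{a\le T}a\nu_a=T(\bar q_T-q_T)=T(T+1)(\bar q_T-\bar q_{T+1}).
$$
The entries of $Q^te_o$ sum to one. Summing (8) over all entries and over $0\le t\le2T-2$ therefore gives $M_T\cdot T\bar q_T\le2T$. Hence
$$
\sum_{a\ge1}a\nu_aB_a=\sum_{T\ge1}M_T(\bar q_T-\bar q_{T+1})\le2\sum_{T\ge1}\Big(1-\frac{\bar q_{T+1}}{\bar q_T}\Big)\le2\log n .
$$
Since $\|P\|_1=1$ and $n\ge2$, inequality (9) implies
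$$
\sum_{k\ge0}\|P^k(I-P^2)e_o\|_1\le C\log n. \tag{10}
$$

*Step 2: the matrix $P$.* Apply Lemma 3 with $j=\lceil\log n\rceil$ and $T=\lceil20(j+1)/\eta\rceil$. The absolute values of the coefficients of $\rho_j$ then sum to at most $1/2$. Consider
$$
A=P^T\big(P^T(I-P)-\rho_j(P)\big),
$$
where the exponent $T$ denotes a power. On a nonnegative eigenvalue of $P$, the corresponding eigenvalue of $A$ has modulus at most $4^{-j-1}$, by Lemma 3. On a negative one, it has modulus at most $3(1-\eta)^T\le4^{-j-1}$. Thus $\|A\|_1\le\sqrt n\,\|A\|\le1/2$, and
$$
\|P^{2T}(I-P)\|_1\le1. \tag{11}
$$

Let $X=\sum_{k\ge0}\|P^k(I-P)e_o\|_1$, which is finite. Its first $2T$ terms total at most $4T$. In the others, substitute
$$
I-P=\tfrac12(I-P^2)+\tfrac12(I-P)^2 .
$$
By (10) and (11), $X\le4T+C\log n+X/2$. Since $T\le C\eta^{-1}\log n$ and $o$ was arbitrary, the theorem follows. ∎

## Appendix B: Descent property of the estimators

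We prove Lemma 1. Since
$$
[\hat\nabla f(x)]_k=\frac1{2\mu}\int_{-\mu}^{\mu}\partial_kf(x+se_k)\,ds,
$$
each row of the Jacobian of $\hat\nabla f-\nabla f$ has norm at most $L_2\mu/2$. This difference is therefore $\delta$-Lipschitz, with
$$
\delta=\frac{\sqrt d\,L_2\mu}2\le\frac{m^2}{2L}<m .
$$
Hence $\hat\nabla f$ is Lipschitz and strongly monotone, and has a unique zero $\Gamma$. Moreover,
$$
\|\hat\nabla f(x)-\nabla V(x)\|\le\delta\|x-\Gamma\|\le\frac\delta m\|\nabla V(x)\|.
$$
The entries of $\hat\nabla^2f$ lie in $[m,L]$, and $V$ is $m$-strongly convex with minimum zero. It follows that
$$
\nabla V^T\big(\hat\nabla f\oslash\hat\nabla^2f\big)\ge\Big(\frac1L-\frac\delta{m^2}\Big)\|\nabla V\|^2\ge\frac{\|\nabla V\|^2}{2L}\ge\frac V\kappa. \qquad∎
$$
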